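\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\real}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\wf}{\widehat f}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\convdist}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{The limit law of the maximal error of $k$-nearest neighbor density estimators on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$-nearest neighbor density estimator, with a kernel that is Lipschitz on $[0,1]$, on a smooth compact domain of a Riemannian manifold near which the density is positive and H\"older continuous. Assuming only $k/n\to0$ and $k/\log n\to\infty$, we prove that the largest and smallest ratios of the estimator to its deterministic counterpart, transformed by an explicit rate function and centered, converge to independent Gumbel variables. The centering depends on the density and the metric only through the probability of the domain. For kernels vanishing at $1$ it has a phase transition at $k\asymp(\log n)^{3/2}$. For $C^{2,\gamma}$ densities and $k$ up to the order that balances bias and noise, we also find the limit law of the error relative to the true density. Under undersmoothing we obtain asymptotically exact confidence bands.
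\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $\real^d$, and let $H_n(x)$ be the distance from $x$ to the $k$-th closest of them. The estimator of Loftsgaarden and Quesenberry (1965) and its kernel version (Wagner, 1975),
$$\wf_n(x)=\frac1{nH_n^d(x)}\sum_{j=1}^nK\left(\frac{|x-X_j|}{H_n(x)}\right),$$
let the data choose the amount of smoothing at each point. Henry, Mu\~noz and Rodriguez (2011) carried this estimator to Riemannian manifolds, using the volume correction of Pelletier (2005). They proved strong uniform consistency on compact sets where $f$ is positive and $C^2$, provided that $k/n\to0$ and $k/\log n\to\infty$. They also proved asymptotic normality at a single point.

Rates for the uniform error are now available. See Mack (1983), Zhao and Lai (2022) and Bengono Mintogo, Nkou and Nkiet (2025) for $\real^d$, and Jiang (2017) and Cheng and Wu (2022) for manifolds. Bae and Polonik (2026) give rates and pointwise normal approximations for fixed bandwidths on manifolds. On the real line, Viallon (2007) found the exact first order constant, and Cs\"org\H o and R\'ev\'esz (1982) gave a Gaussian approximation of the nearest neighbor estimator. Such approximations are the classical route to the limit distribution of the uniform error, followed for fixed bandwidths by Bickel and Rosenblatt (1973) and Rosenblatt (1976). For uniform samples on a manifold, the limit distribution of $\max H_n$ is known when $k$ is fixed (Janson, 1986; Penrose and Yang, 2025). For growing $k$ the latter paper gives strong laws.

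In this paper we find the limit distribution of the uniform relative error, centered at the deterministic counterpart of the estimator. The result holds in every dimension and for every sequence $k$ allowed in the consistency theorem of Henry, Mu\~noz and Rodriguez. We work on a smooth compact domain, with a positive H\"older density and a kernel that is Lipschitz on $[0,1]$. To our knowledge the result is new even in $\real^d$. It has three notable features.
\begin{enumerate}
\item[i)] On a whole compact manifold the normalization depends only on $n$, $k$, $d$ and $K$.
\item[ii)] For $K\ge0$, the usual Gaussian normalization is correct if and only if $k/(\log n)^3\to\infty$. We replace it by one that is valid as soon as $k/\log n\to\infty$.
\item[iii)] If $K(1)=0$, there is a second transition at $k\asymp(\log n)^{3/2}$. Below it the extremes behave like those of a rough field, however smooth the kernel is. This is caused by the random bandwidth.
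\end{enumerate}

The proof uses the local analysis of Pickands (1969) together with a change of measure, as in Siegmund and Yakir (2000) and, for moving sums of a Poisson process over a fixed window, Chan (2009). Conditioning on the nearest neighbor distance is also classical (Mack and Rosenblatt, 1979). The new work is the analysis of the moving random radius under the changed measure.

Section 2 fixes the notation and defines the estimator. The limit law is stated in Section 3.1, and Section 3.2 treats the bias and confidence bands. Section 4 computes the constants in an example. All proofs are in the Appendix.

\section{Preliminaries and the estimator}

Let $(M,g)$ be a smooth complete $d$-dimensional Riemannian manifold without boundary, with distance $d_g$ and volume measure $\nu$. Closed balls, in $M$ or in $\real^d$, are denoted by $\B(p,r)$. We write $\V$ for the closed unit ball of $\real^d$, $\omega$ for its volume, and $\omega'$ for the volume of the unit ball of $\real^{d-1}$, with $\omega'=1$ if $d=1$.

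The volume density $\theta_p(q)$ is the density of $\nu$ at $q$ in normal coordinates centered at $p$. For $p$ in a compact set it is defined whenever $d_g(p,q)\le r_0$, for some $r_0>0$. It satisfies $\theta_p(q)=\theta_q(p)=1+O(d_g(p,q)^2)$; see Besse (1978).

We shall need a family of constants of Pickands type (Pickands, 1969; D\c{e}bicki, 2002). Let $W$ be L\'evy's Brownian field on $\real^d$, so that $W(0)=0$ and $\mathrm{Var}(W(s)-W(s'))=|s-s'|$. Let $\mathbf z$ be an independent standard normal vector. For $A,B\ge0$, not both zero, put
$$Y_{A,B}(s)=\sqrt A\,W(s)+\sqrt B\,\langle\mathbf z,s\rangle-\frac{A|s|+B|s|^2}2,\qquad
\HH(A,B)=\lim_{T\to\infty}\frac1{T^d}E\max_{s\in[0,T]^d}e^{Y_{A,B}(s)}.$$
By Lemma A.2, $\HH$ is finite, positive and continuous. A change of scale and a direct computation give, respectively,
\begin{equation}\label{scal}
\HH(cA,c^2B)=c^d\,\HH(A,B)\quad(c>0),\qquad \HH(0,B)=(B/2\pi)^{d/2}.
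\end{equation}

\subsection{The estimator}

Let $X_1,X_2,\dots$ be i.i.d.\ with density $f$ with respect to $\nu$, and let $k=k_n$. Order $X_1,\dots,X_n$ by their distance to $p$ as $X_{(1)}(p),X_{(2)}(p),\dots$, breaking ties by index. Put $H_n(p)=d_g(p,X_{(k)}(p))$ and
$$\wf_n(p)=\frac1{nH_n^d(p)}\sum_{j=1}^k w(p,X_{(j)}(p))\,K\left(\frac{d_g(p,X_{(j)}(p))}{H_n(p)}\right),\qquad w(p,q)=\frac1{\theta_q(p)}.$$
If $H_n(p)>r_0$ the estimator may be defined arbitrarily. Under our assumptions this almost surely does not occur for large $n$. For their kernels, which vanish at $1$, this is the estimator of Henry, Mu\~noz and Rodriguez (2011).

Define $r_n(p)$ by $P(X_1\in\B(p,r_n(p)))=k/n$. The deterministic counterpart of $\wf_n$ and the ratio that we study are
$$\bar f_n(p)=\frac1{r_n^d(p)}\int_{\B(p,r_n(p))}w(p,q)K\left(\frac{d_g(p,q)}{r_n(p)}\right)f(q)\,d\nu(q),\qquad R_n(p)=\frac{\wf_n(p)}{\bar f_n(p)}.$$
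The function $\bar f_n$ plays the role that the expectation plays for a fixed bandwidth.

\head{Remark 2.1.1.} The results of Section 3.1 also hold, with the same proofs, for $w\equiv1$. If in addition $K=\omega^{-1}\ind_{[0,1]}$, then $\wf_n=k/(n\omega H_n^d)$ and $R_n=(r_n/H_n)^d$.

\section{Asymptotic results}

From now on $L=\log(n/k)$ and $h=(k/n)^{1/d}$. We denote by $G^+,G^-$ independent variables with distribution function $\exp(-e^{-x})$.

\subsection{Limit law of the uniform error}

Our assumptions are the following.
\begin{enumerate}
\item[$H1.$] $M_0\subset M$ is a nonempty compact $d$-dimensional submanifold with smooth, possibly empty, boundary.
\item[$H2.$] On a neighborhood of $M_0$, $f$ is positive and H\"older continuous of some order $\gamma\in(0,1]$.
\item[$H3.$] $k/n\to0$ and $k/\log n\to\infty$.
\item[$H4.$] $K$ is Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and $\int_{\V}K(|y|)\,dy=1$.
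\end{enumerate}

\head{Remark 3.1.1.} The kernel may change sign and may jump at $1$. It need not be monotone.

\medskip
Put $\kappa(y)=\omega K(|y|)$, $\kappa_1=\omega K(1)$ and
$$\sigma^2=\frac1\omega\int_\V\kappa^2,\qquad \tau^2=\frac{\omega}d\int_\V K'(|y|)^2dy,\qquad \varphi(\lambda)=\frac1\omega\int_\V e^{\lambda\kappa}.$$
The rate function of the estimator is
$$I(t)=\sup_{\lambda:\,1+\lambda t>0}\{\log(1+\lambda t)-\log\varphi(\lambda)\}.$$
The expression in braces is concave in $\lambda$. By the implicit function theorem, for $t$ near $1$ its maximizer is analytic in $t$ and equals $(t-1)/\sigma^2+O((t-1)^2)$. Hence $I$ is analytic near $1$, and
\begin{equation}\label{Iexp}
I(t)=\frac{(t-1)^2}{2\sigma^2}-\left(\frac{\int\kappa^3}{6\omega\sigma^6}+\frac1{2\sigma^4}\right)(t-1)^3+O((t-1)^4).
\end{equation}
For the uniform kernel, $I(t)=\log t-1+1/t$. Finally, for $z,m>0$, let
\begin{gather*}
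A(z)=\frac{2\omega'}{\omega}\left(\frac{z^2}k+\frac{2\kappa_1^2z}{\sigma^2}\right),\qquad B(z)=\frac{2\tau^2z}{\sigma^2},\\
\HH_n=\HH(A(L),B(L)),\qquad c_n(m)=L+\log\frac{\omega\,m\,\HH_n}{\sqrt{4\pi L}}.
\end{gather*}

\head{Theorem 3.1.2.} \textsl{Assume $H1$ to $H4$. Let $m_0=\int_{M_0}f\,d\nu$, $R_n^+=\sup_{M_0}R_n$ and $R_n^-=\inf_{M_0}R_n$. Then
\begin{enumerate}
\item[i)] $\sup_{M_0}|R_n-1|=O(\sqrt{\log n/k})$ almost surely, and $\sup_{M_0}|\bar f_n-f|=O(h^\gamma)$;
\item[ii)] $\big(kI(R_n^+)-c_n(m_0),\ kI(R_n^-)-c_n(m_0)\big)\convdist(G^+,G^-)$.
\end{enumerate}}

Part ii) is the main result. Part i) is a bound of a known kind. It is used in the proof, and it contains the earlier consistency theorem, because a compact set can be enlarged, inside any given neighborhood, to a set satisfying $H1$.

The two transitions mentioned in the Introduction are as follows.

\head{Corollary 3.1.3.} \textsl{Assume $H1$ to $H4$.
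\begin{enumerate}
\item[i)] If $K(1)=0$, then
$$\HH_n\sim\begin{cases}
\big(\tau^2L/(\pi\sigma^2)\big)^{d/2}&\text{if } k/L^{3/2}\to\infty,\\[2pt]
L^{d/2}\,\HH\big(2\omega'/(\omega c),\,2\tau^2/\sigma^2\big)&\text{if } k/L^{3/2}\to c\in(0,\infty),\\[2pt]
\big(2\omega'L^2/(\omega k)\big)^d\,\HH(1,0)&\text{if } k/L^{3/2}\to0.
\end{cases}$$
If $K(1)\ne0$, then $\HH_n\sim\big(4\omega'\kappa_1^2L/(\omega\sigma^2)\big)^d\,\HH(1,0)$ in all cases.
\item[ii)] If $K\ge0$, then $k(R_n^+-1)^2/(2\sigma^2)-c_n(m_0)\convdist G^+$ if and only if $k/(\log n)^3\to\infty$.
\end{enumerate}}

\subsection{Bias and confidence bands}

To center at $f$ when the bias is not negligible, we add two assumptions.
\begin{enumerate}
\item[$H5.$] $f$ is of class $C^{2,\gamma}$ on a neighborhood of $M_0$.
\item[$H6.$] $k=O\big(n^{4/(d+4)}(\log n)^{d/(d+4)}\big)$.
\end{enumerate}

\head{Remark 3.2.1.} $H6$ allows the order $n^{4/(d+4)}$ of the pointwise central limit theorem. It also allows the larger order at which the bias $h^2$ balances the uniform stochastic error.

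\medskip
With $\Delta_g=\mathrm{div}\,\mathrm{grad}$, define
$$b(p)=\frac{\Delta_gf(p)}{2f(p)(\omega f(p))^{2/d}}\int_\V K(|y|)y_1^2\,dy,\qquad b^+=\max_{M_0}b,\qquad b^-=\min_{M_0}b,$$
$$m_n^\pm=\int_{M_0}\exp\left(-\frac{\sqrt{2kL}}\sigma\,h^2\,|b(p)-b^\pm|\right)f(p)\,d\nu(p).$$

\head{Theorem 3.2.2.} \textsl{Assume $H1$ to $H6$. Then
$$\left(kI\Big(\sup_{M_0}\frac{\wf_n}f-h^2b^+\Big)-c_n(m_n^+),\ \ kI\Big(\inf_{M_0}\frac{\wf_n}f-h^2b^-\Big)-c_n(m_n^-)\right)\convdist(G^+,G^-).$$}

Under undersmoothing, only $m_0$ has to be estimated.

\head{Corollary 3.2.3.} \textsl{Assume $H1$ to $H4$. Suppose that $kLh^{2\gamma}\to0$, or that $f$ is $C^2$ near $M_0$ and $kLh^4\to0$. Let $\widehat m$ be the proportion of the sample lying in $M_0$. For fixed $x\in\real$, let $t^-<1<t^+$ be the solutions near $1$ of $kI(t)=c_n(\widehat m)+x$. Then
$$P\left(\wf_n(p)/t^+\le f(p)\le\wf_n(p)/t^-\ \text{ for all }p\in M_0\right)\to\exp(-2e^{-x}).$$}

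\head{Remark 3.2.4.} We make no claim for $k=O(\log n)$. We do not give a closed form for $\HH(A,B)$ when $A>0$.

\section{Example}

Let $M=M_0$ be a closed surface, for instance the sphere, and take $K(t)=(3/\pi)(1-t^2)^2$ on $[0,1]$. Then $\sigma^2=9/5$, $\tau^2=6$ and $\varphi(\lambda)=\int_0^1e^{3\lambda s^2}ds$, so that $\HH_n=\HH(4L^2/(\pi k),20L/3)$. If $k/L^{3/2}\to\infty$,
$$c_n(1)=L+\tfrac12\log L+\log\frac5{3\sqrt\pi}+o(1).$$
If $k/L^{3/2}\to0$,
$$c_n(1)=L+\tfrac72\log L-2\log k+\log\frac{8\,\HH(1,0)}{\pi^{3/2}}+o(1).$$
Neither expression involves the density, the area or the curvature.

\appendix
\section*{Appendix}

The letters $c,C$ denote positive constants that may change from line to line. We write $|E|$ for Lebesgue measure, $\xi(F)=\int F\,d\xi$, and $F_{x,r}(y)=r^{-d}F((y-x)/r)$ for a function $F$ on $\real^d$. Put $h(p)=h\,(\omega f(p))^{-1/d}$, so that $r_n(p)=h(p)(1+O(h^\gamma))$ near $M_0$. By $H3$ we have $L\to\infty$ and $k/L\to\infty$. Also, $h=e^{-L/d}$ tends to zero faster than every power of $1/L$.

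\subsection*{Two auxiliary results}

The first lemma is a special case of the bracketing inequality in Massart (2007, Theorem 6.8). Its constant does not depend on the sample size. It therefore extends to finite Poisson processes, which are limits in total variation of thinned i.i.d.\ samples.

\head{Lemma A.1.} \textsl{Let $\xi$ be the counting measure of an i.i.d.\ sample or of a finite Poisson process, with mean measure $\mu$. Let $\mathcal F$ be a separable class of functions with $|F|\le U$ and $\mu(F^2)\le V$. Suppose that, for each $\vartheta\in(0,1]$, $\mathcal F$ is covered by at most $(N_0/\vartheta)^{C_*}$ brackets $[F_-,F_+]$ with $\mu((F_+-F_-)^2)\le\vartheta V$, where $N_0\ge e$. Then, with $C$ depending only on $C_*$,
$$P\Big(\sup_{\mathcal F}|(\xi-\mu)(F)|>C(\sqrt{Vz}+Uz)\Big)\le2e^{-z}\qquad\text{for } z\ge\log N_0.$$}

We apply it to indicators of balls, to kernels, and to their differences. If the center and radius move by $\vartheta$, measured in units of the radius, these functions change by $O(\vartheta)$ outside a shell of mean measure $O(k\vartheta)$. The brackets therefore always come from a net of the parameter set, and we only record $V$ and $N_0$.

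The second lemma is of a standard type. The grid formula goes back to Albin and Choi (2010) and Dieker and Yakir (2014). We prove the version that we need.

\head{Lemma A.2.} \textsl{Let $Y=Y_{A,B}$ and $p_\vartheta=P(Y(s)<0\text{ for all }s\in\vartheta\mathbb Z^d\setminus\{0\})$. The limit $\HH(A,B)$ exists and equals $\lim_{\vartheta\to0}\vartheta^{-d}p_\vartheta$. It is finite, positive and continuous in $(A,B)\ne(0,0)$.}

\step{Proof.} By the Cameron--Martin formula, under $e^{Y(s)}dP$ the field $Y(s+\cdot)-Y(s)$ has the law of $Y$. Hence $E\max_De^Y$ is invariant under translations of the set $D$. By subadditivity, $\HH$ exists and equals $\inf_TT^{-d}E\max_{[0,T]^d}e^Y<\infty$.

Let $D=\vartheta\mathbb Z^d\cap[0,T]^d$. Decomposing according to the location of the maximum,
$$E\max_De^Y=\sum_{s\in D}P\big(Y<0\text{ on }(D-s)\setminus\{0\}\big)=T^d(\vartheta^{-d}p_\vartheta+o(1))\qquad(T\to\infty).$$
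Let $Y^*=\max_{[0,\vartheta]^d}Y$ and $z>0$. Separating the grid cubes on which $Y$ rises more than $z$ above its value at the corner, we get
$$\vartheta^{-d}p_\vartheta\le\HH\le e^z\vartheta^{-d}p_\vartheta+\vartheta^{-d}E[e^{Y^*};Y^*>z].$$
The last term tends to $0$ with $\vartheta$, by the Borell--TIS inequality. Thus $\HH=\lim_{\vartheta\to0}\vartheta^{-d}p_\vartheta=\sup_\vartheta\vartheta^{-d}p_\vartheta$.

The bound $P(Y(s)\ge0)\le\exp(-(A|s|+B|s|^2)/8)$ shows that $p_\vartheta>0$ for large $\vartheta$. It also shows that $p_\vartheta$ is a locally uniform limit of probabilities involving finitely many $s$, so $p_\vartheta$ is continuous in $(A,B)$. Therefore $\HH$ is both an infimum and a supremum of continuous functions, and so it is continuous.\fin

\subsection*{Proof of Theorem 3.1.2 i)}

For $p\in M_0$ and $h(p)/2\le r\le2h(p)$, consider the functions $\ind_{\B(p,r)}$ and $w(p,\cdot)K(d_g(p,\cdot)/r)$. Apply Lemma A.1 with $V=Ck$, $\log N_0=O(L)$ and $z=C\log n$. By the Borel--Cantelli lemma, the centered sums of all these functions are almost surely $O(\sqrt{k\log n})$, uniformly.

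The mean number of points in $\B(p,r)$ equals $k$ at $r=r_n(p)$, and its derivative in $r$ is of order $k/h$. Hence, almost surely,
\begin{equation}\label{radius}
\sup_{M_0}|H_n/r_n-1|=O(\sqrt{\log n/k}),
\end{equation}
and each of the spheres considered carries $O(\sqrt{k\log n})$ points. The function $r\mapsto r^{-d}E[w(p,X_1)K(d_g(p,X_1)/r)]$ has Lipschitz constant $O(1/h)$. In normal coordinates it is seen to equal $f(p)+O(h^\gamma)$. Both claims follow.\fin

\subsection*{Proof of Theorem 3.1.2 ii)}

We compute a tail probability in a flat model, transfer it to small pieces of $M$, and then assemble the pieces.

Let $\eta$ be a Poisson process on $\real^d$ with intensity $k/\omega$. Let $y_j(x)$ be its $j$-th closest point to $x$, let $H(x)=|y_k(x)-x|$, and put
$$R(x)=\frac1{kH(x)^d}\sum_{j=1}^k\kappa\left(\frac{y_j(x)-x}{H(x)}\right).$$
This field is stationary and continuous. For $t\neq1$ near $1$ define
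$$\Psi(t)=\frac{e^{-kI(t)}}{\sqrt{4\pi kI(t)}},\qquad\Lambda(t)=\HH\big(A(kI(t)),B(kI(t))\big)\,\Psi(t).$$
We call $x$ an \emph{exceedance} if $(t-1)(R(x)-t)>0$.

\head{Proposition A.3.} \textsl{Assume $H4$. Let $k\to\infty$ and $t=t_k\to1$ with $kI(t)\to\infty$. Let $E=E_k$ be compact convex sets, each containing a unit ball, with $|E|\Lambda(t)\to0$. Then
$$P(E\text{ contains an exceedance})\sim|E|\Lambda(t).$$}

\step{Proof.} Let $\lambda$ be the maximizer in the definition of $I=I(t)$. It has the sign of $t-1$, tends to $0$, and satisfies $\varphi'(\lambda)/\varphi(\lambda)=t/(1+\lambda t)$. Put
$$u=\sqrt{2kI}\sim\sigma|\lambda|\sqrt k\to\infty,\qquad a=I+\lambda\kappa_1,\qquad\psi=\kappa-\kappa_1\ind_\V.$$
The function $\psi$ is Lipschitz on all of $\real^d$. Up to a factor $1+O(\lambda)$, $a$ equals $\lambda\kappa_1$ if $\kappa_1\ne0$ and $\lambda^2\sigma^2/2$ if $\kappa_1=0$. Writing $A=A(kI)$ and $B=B(kI)$, we have in both cases
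$$A=\frac{2\omega'}\omega ka^2(1+O(\lambda)),\qquad B=k\lambda^2\tau^2(1+O(\lambda)).$$
Let $v(r)=Ar+Br^2$, and define $\delta$ by $v(\delta)=1$. Since $\tau>0$ when $\kappa_1=0$, we have $k\lambda^2r^2\le Cv(r)$ for $r\le1$, and $\delta\to0$. Since $1/\delta=O(u^2)$, also $k\delta\to\infty$.

Passing to a subsequence, we assume that $\lambda$ has constant sign and that $(A\delta,B\delta^2)\to(A_0,B_0)$, where $A_0+B_0=1$. Put $Y=Y_{A_0,B_0}$. By (\ref{scal}) and Lemma A.2,
$$\Lambda(t)\sim\delta^{-d}\,\HH(A_0,B_0)\,\Psi(t).$$

\step{Step 1: change of measure.} Let $H=H(0)$ and $\Gamma=kH^d$. Let $\xi$ be the configuration $\{y/H:y\in\eta\}$ restricted to $\B(0,7)$. The variable $\Gamma$ is Gamma with shape $k$ and rate $1$. Given $\Gamma$, $\xi$ has three independent parts: $k-1$ i.i.d.\ uniform points in $\V$, one uniform point on $\partial\V$, and a Poisson process of intensity $\Gamma/\omega$ outside $\V$.

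For $|x|\le3$ let $\rho(x)=H(Hx)/H$. By the triangle inequality, $|\rho(x)-1|\le|x|$. Hence $\rho(x)$ is the $k$-th neighbor distance of $x$ in $\xi$, and
$$Z(x):=\Gamma R(Hx)=k\kappa_1\rho(x)^{-d}+\xi(\psi_{x,\rho(x)})$$
is a function of $\xi$ alone. Put
$$\ell=\lambda(Z(0)-t\Gamma),\qquad D(x)=\lambda(Z(x)-Z(0)).$$
Then $Hx$ is an exceedance if and only if $\ell+D(x)>0$. Moreover,
$$Ee^\ell=e^{\lambda\kappa_1}\varphi(\lambda)^{k-1}(1+\lambda t)^{-k}\sim e^{-kI}.$$
Let $dQ=e^\ell dP/Ee^\ell$. Under $Q$ the description above changes in only two ways: $\Gamma$ has rate $1+\lambda t$, and the $k-1$ inner points have density $e^{\lambda\kappa}/(\omega\varphi(\lambda))$. Steps 2 to 4 take place under $Q$.

\step{Step 2: expansion of $D$.} Let $\mu$ be the conditional mean measure, given $\Gamma$, of $\xi$ without its point on $\partial\V$. Put $\bar\xi=\xi-\mu$. The density of $\mu$ is $(\Gamma/\omega)(1+\chi)$, where $\chi=0$ outside $\V$ and $1+\chi=(k-1)e^{\lambda\kappa}/(\Gamma\varphi(\lambda))$ on $\V$. Define
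$$\zeta=1+k^{-1/2}\,|\Gamma-k/(1+\lambda t)|,\qquad\G=\{|\Gamma/k-1|\le C_1|\lambda|\},$$
where $C_1\ge2$ is a constant chosen in Step 5. Then $Q(\G)\to1$, and $E_Qe^{c\zeta}=O(1)$ for every $c$. In the rest of this step we work on $\G$, where $\zeta\le Cu$.

Let $\|\cdot\|_*$ be the sum of the supremum norm and the Lipschitz constant on $\V$. Since $e^I=(1+\lambda t)/\varphi(\lambda)$,
\begin{equation}\label{chi}
\begin{gathered}
\log(1+\chi)=a+\lambda\psi+O(\zeta/\sqrt k)\ \text{ on }\V,\\
\|\chi\|_*\le C|\lambda|,\qquad\|\chi-\lambda\kappa\|_*\le C|\lambda|(|\lambda|+\zeta/u).
\end{gathered}
\end{equation}
Let $|x|\le1/4$, $\rho=\rho(x)$ and $\Delta=kd(\rho-1)$. We write $\eps$ for any quantity bounded in absolute value by $C(|\lambda|+\zeta/u+\varpi(|x|))$, where $\varpi$ is a fixed bounded function with $\varpi(r)\to0$ as $r\to0$.

We begin with the radius. Put $N(x,r)=\bar\xi(\ind_{\B(x,r)}-\ind_\V)$. The ball $\V$ contains exactly $k$ points. The ball $\B(x,\rho)$ contains at least $k$, and its interior contains fewer than $k$. Therefore $N^*(x):=\mu(\V)-\mu(\B(x,\rho))$ lies between $N(x,\rho-)$ and $N(x,\rho)$. Inserting $\mu(\B(x,1))$ gives
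\begin{equation}\label{rad}
N^*(x)=\frac\Gamma\omega\int_{\V\setminus\B(x,1)}\chi\;-\;(1+\eps)\Delta,
\end{equation}
where this factor $1+\eps$ is bounded away from zero.

The set $\V\setminus\B(x,1)$ has volume $\omega'|x|(1+\eps)$, and $|\psi|\le C|x|$ on it. By (\ref{chi}), $a$ times the first term on the right of (\ref{rad}) equals
$$(1+\eps)A|x|/2+O\big(|a\lambda|k|x|^2+|a|\sqrt k\,|x|\,\zeta\big).$$
Here $|a\lambda|k|x|^2$ is $O(|\lambda|B|x|^2)$ if $\kappa_1=0$ and $O(A|x|^2)$ otherwise. Thus
\begin{equation}\label{rad2}
-a\Delta=(1+\eps)aN^*(x)-A|x|/2+\eps\,v(|x|)+O\big(\zeta\sqrt{|x|v(|x|)}\big).
\end{equation}

We turn to the kernel sum. Let $J_F=\int F(\psi_{x,\rho}-\psi)$. Since $\int\psi_{x,\rho}=\int\psi$,
\begin{equation}\label{dec}
D(x)-\lambda\bar\xi(\psi_{x,\rho}-\psi)=\lambda k\kappa_1(\rho^{-d}-1)+\frac{\lambda\Gamma}\omega J_\chi.
\end{equation}
For radial $F$ supported in $\V$, symmetry gives $2\int F(\psi_{x,1}-\psi)=-\int(F_{x,1}-F)(\psi_{x,1}-\psi)$. Since $\|F_{x,1}-F\|_1\le C\|F\|_*|x|$, it follows that
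$$|J_F|\le C\|F\|_*(|\rho-1|+|x|^2).$$
We claim that the right side of (\ref{dec}) equals
\begin{equation}\label{claim}
-(1+\eps)a\Delta-B|x|^2/2+\eps\,v(|x|).
\end{equation}
If $\kappa_1\ne0$, the first term in (\ref{dec}) is $-(1+\eps)a\Delta$. The second is $O(\lambda^2|\Delta|+\lambda^2k|x|^2)$, and both $\lambda^2k|x|^2$ and $B|x|^2$ are $O(|x|v(|x|))$. This gives (\ref{claim}).

If $\kappa_1=0$, then $\kappa=\psi$ and
$$J_\psi=\frac{\omega\sigma^2}2(\rho^{-d}-1)-\frac12\|\psi_{x,\rho}-\psi\|_2^2,\qquad
\|\psi_{x,\rho}-\psi\|_2^2=(1+\eps)\omega\tau^2|x|^2+O(|x||\rho-1|).$$
The second identity uses $|\rho-1|\le|x|$ and the $L^2$ differentiability of the translates of a compactly supported Lipschitz function. So $\lambda^2\Gamma J_\psi/\omega$ has the form (\ref{claim}). By (\ref{chi}), the remainder $\lambda\Gamma J_{\chi-\lambda\psi}/\omega$ is $\eps a\Delta+\eps v(|x|)$. The claim is proved.

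Combining (\ref{rad2}), (\ref{dec}) and (\ref{claim}), we obtain
\begin{equation}\label{main}
D(x)=(1+\eps)aN^*(x)+\lambda\bar\xi(\psi_{x,\rho(x)}-\psi)-(1+\eps)\frac{v(|x|)}2+O\big(\zeta\sqrt{|x|v(|x|)}\big).
\end{equation}
To control the random terms, for $\delta\le\beta\le1/4$ let
$$\Sigma(\beta)=\sup_{|x|\le\beta,\ |r-1|\le2\beta}\big\{|aN(x,r)|+|\lambda\bar\xi(\psi_{x,r}-\psi)|\big\}.$$
Apply Lemma A.1 given $\Gamma$, separately to the inner and the outer points. We have $V=Ck\beta$ for the first class, $V=Ck\beta^2$ for the second, and $N_0=C$ for both. The point on $\partial\V$ contributes $O(\lambda)$. Hence, on $\G$,
\begin{equation}\label{sig}
Q\big(\Sigma(\beta)>C(\sqrt{v(\beta)z}+|\lambda|z)\mid\Gamma\big)\le Ce^{-z},\qquad z\ge1.
\end{equation}

\step{Step 3: three consequences.} We show that:
\begin{enumerate}
\item[(a)] for each $T$, $E_Q[\ind_\G\exp(2\max_{|x|\le T\delta}D(x))]=O(1)$;
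\item[(b)] $(\ell/u,D(\delta\,\cdot))\convdist(z_0,Y)$ for uniform convergence on compact sets, where $z_0$ is standard normal and independent of $Y$;
\item[(c)] $\lim_{T\to\infty}\limsup_kQ(D(x)\ge0\text{ for some }x\text{ with }T\delta\le|x|\le3)=0$.
\end{enumerate}

For (a) take $T\ge1$. By (\ref{main}), the maximum is at most $C_T(\Sigma(T\delta)+\zeta)$ on $\G$. Now use (\ref{sig}), the fact that $\lambda\to0$, and the exponential moments of $\zeta$.

For (b), let $|x|\le T\delta$. By (\ref{rad}) and Lemma A.1, $|\Delta|\le O_Q(\sqrt{k\delta})+Ck\delta|\lambda|=o_Q(k\delta)$ uniformly. Thus $\rho(x)=1+o_Q(\delta)$. Consider the processes
$$(s,s')\mapsto aN(\delta s,1+\delta s'),\qquad(s,s')\mapsto\lambda\bar\xi(\psi_{\delta s,1+\delta s'}-\psi)$$
on a compact subset of $\real^{d+1}$. By Lemma A.1 with $N_0=C/\vartheta$, their moduli of continuity at distance $\vartheta$ have conditional mean at most $C(\sqrt{\vartheta\log(1/\vartheta)}+|\lambda|\log(1/\vartheta))$ on $\G$. They are therefore asymptotically equicontinuous, and (\ref{main}) gives, uniformly on compact sets,
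$$D(\delta s)=\bar\xi(F_s)+\bar\xi(F'_s)-\frac{A_0|s|+B_0|s|^2}2+o_Q(1),$$
where $F_s=a(\ind_{\B(\delta s,1)}-\ind_\V)$ and $F_s'=\lambda(\psi_{\delta s,1}-\psi)$. Also, since $\mu(\kappa)=(k-1)t/(1+\lambda t)$,
$$\frac\ell u=\bar\xi\Big(\frac{\lambda\kappa}u\Big)-\frac{\lambda t}u\Big(\Gamma-\frac k{1+\lambda t}\Big)+o(1).$$

The functions $F_s$, $F_s'$ and $\lambda\kappa/u$ tend to zero uniformly. So Lindeberg's theorem applies given $\Gamma$, uniformly on $\G$. The conditional covariance of $\bar\xi(F)$ and $\bar\xi(F')$, ignoring the point on $\partial\V$, is $\mu(FF')-\mu(F\ind_\V)\mu(F'\ind_\V)/(k-1)$.

The functions $\sqrt kF_s$ are bounded in $L^2$ and supported on sets of vanishing volume. The functions $\sqrt kF'_s$ converge in $L^2$ to a multiple of the odd function $\langle s,\nabla\psi\rangle$. The functions $\sqrt k\lambda\kappa/u$ converge to the even function $\pm\kappa/\sigma$. Hence the three families are asymptotically uncorrelated.

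The increments of the first two families between $s_1$ and $s_2$ have limiting variances $A_0|s_1-s_2|$ and $B_0|s_1-s_2|^2$. The limiting variance of $\bar\xi(\lambda\kappa/u)$ is $1-\sigma^{-2}$. These limits do not depend on $\Gamma$, and the term in $\Gamma$ is asymptotically $N(0,\sigma^{-2})$. This proves (b).

For (c), fix $\beta_0\le1/4$ so small that, with probability tending to one, $|\eps|\le1/2$ in (\ref{main}) for all $|x|\le\beta_0$. On that event, suppose that $D(x)\ge0$ for some $x$ with $\beta/2\le|x|\le\beta$, where $\delta\le\beta\le\beta_0$. Then $v(\beta)\le C(\Sigma(\beta)+\zeta\sqrt{v(\beta)})$. By (\ref{sig}) and Markov's inequality, this occurs together with $\G$ with probability at most $Cv(\beta)^{-1/2}\le C(\delta/\beta)^{1/2}$. The sum of these bounds over the values $\beta=2^{-i}\beta_0\ge T\delta$ is $O(T^{-1/2})$.

It remains to treat $\beta_0\le|x|\le3$. By Lemma A.1, $\bar\xi(\B(x,r))$ and $\bar\xi(\kappa_{x,r})$ are $O_Q(\sqrt k)=o_Q(|\lambda|k)$, uniformly for $|x|\le3$ and $1/2\le r\le2$. In particular $\rho(x)=1+o_Q(1)$ uniformly. Almost surely no sphere carries more than $d+1$ points. So (\ref{chi}) gives $Z(x)=\Gamma+\lambda k(\omega^{-1}\int\kappa\,\kappa_{x,1}+o_Q(1))$, and therefore
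$$D(x)=-\lambda^2k\left(\frac{\|\kappa_{x,1}-\kappa\|_2^2}{2\omega}+o_Q(1)\right).$$
The norm is bounded away from zero for $\beta_0\le|x|\le3$. This proves (c).

\step{Step 4: a local limit.} Let $j$ be the number of points of $\xi$ outside $\V$. By Bayes' formula, given $\xi$ the variable $\Gamma$ is Gamma with shape $k+j$ and rate $7^d+\lambda t$. Its conditional density is thus bounded by $Ck^{-1/2}$ and has Lipschitz constant at most $C/k$. Since $Z(0)$ is a function of $\xi$, the conditional density $q(z|\xi)$ of $\ell/u$ is bounded and Lipschitz in $z$, with constants independent of $k$ and $\xi$.

Suppose that $U_k=U_k(\xi)$ are uniformly bounded and that $(\ell/u,U_k)\convdist(z_0,U)$, with $U$ independent of $z_0$. The functions $z\mapsto E_Q[U_kq(z|\xi)]$ are uniformly Lipschitz. They converge weakly to $EU$ times the standard normal density, and hence they converge pointwise. In particular,
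\begin{equation}\label{llt}
E_Q[U_k\,q(0|\xi)]\to EU/\sqrt{2\pi}.
\end{equation}
Note also that $Ee^\ell/(u\sqrt{2\pi})\sim\Psi(t)$.

\step{Step 5: upper bound.} Let $\mathcal E=\{|j-(7^d-1)k|\le C_0|\lambda|k\}$, an event determined by $\xi$. By the Gamma and Poisson tail bounds, we can fix $C_0$ so that $P(\mathcal E^c)=o(\Psi(t))$. By Step 4 and Chebyshev's inequality, we can then fix $C_1$ so that $Q(\G|\xi)\ge1/2$ on $\mathcal E$.

Fix $T$ and let $D^*=\max_{[0,(T+1)\delta]^d}D\ge0$. By (a),
$$E_Q[\ind_{\mathcal E}e^{2D^*}]\le2E_Q[\ind_\G e^{2D^*}]=O(1).$$
Moreover $P(H<T/(T+1))\le e^{-c_Tk}=o(\Psi(t))$. Hence, up to $o(\Psi(t))$, the probability of an exceedance in $[0,T\delta]^d$ is at most
\begin{align*}
P(\ell>-D^*,\ \mathcal E)&=\frac{Ee^\ell}u\,E_Q\left[\ind_{\mathcal E}\,e^{D^*}\int_0^\infty e^{-z}q\Big(\frac{z-D^*}u\Big|\xi\Big)dz\right]\\
&=\frac{Ee^\ell}u\Big(E_Q[\ind_{\mathcal E}\,e^{D^*}q(0|\xi)]+O(1/u)\Big).
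\end{align*}
Truncate $e^{D^*}$ using the second moment bound, and apply (b) and (\ref{llt}). The last expression is then at most $\Psi(t)(E\max_{[0,T+1]^d}e^Y+o(1))$.

Since $E$ is convex and contains a unit ball, it is covered by $(1+o(1))|E|(T\delta)^{-d}$ translates of the cube. Letting $T\to\infty$ gives the upper bound.

\step{Step 6: lower bound.} Fix $\vartheta>0$. Call a point $y$ of the grid $\vartheta\delta\mathbb Z^d$ a \emph{peak} if it is an exceedance, $|H(y)-1|\le|\lambda|^{1/2}$, and $\lambda R(y')<\lambda R(y)$ for every other grid point $y'$ with $|y'-y|\le5/2$.

Let $U_k$ be the indicator that $D(x)<0$ at all points $x=\delta s/r$ with $s\in\vartheta\mathbb Z^d\setminus\{0\}$, $|r-1|\le|\lambda|^{1/2}$ and $|x|\le3$. By (b) and (c), (\ref{llt}) applies with $EU=p_\vartheta$. Furthermore, $P(|H-1|>|\lambda|^{1/2})\le2e^{-c|\lambda|k}=o(\Psi(t))$. Thus
$$P(0\text{ is a peak})\ge\frac{Ee^\ell}uE_Q\left[U_k\int_0^\infty e^{-z}q(z/u|\xi)\,dz\right]-o(\Psi(t))=(p_\vartheta+o(1))\Psi(t).$$
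The same formula without $U_k$ gives $P(\ell>0)\le C\Psi(t)$.

Two peaks are more than $5/2$ apart. The event that $y$ is an exceedance with $H(y)\le5/4$ depends only on $\eta$ in $\B(y,5/4)$. So two given points are both peaks with probability at most $C\Psi(t)^2$.

The set $E$ contains $(1+o(1))|E|(\vartheta\delta)^{-d}$ grid points, and $|E|\delta^{-d}\Psi(t)\to0$. By Bonferroni's inequality, $E$ contains a peak with probability at least $(\vartheta^{-d}p_\vartheta+o(1))|E|\delta^{-d}\Psi(t)$. Let $\vartheta\to0$ and use Lemma A.2.\fin

\medskip
We return to the manifold and assume $H1$ to $H4$. We consider levels $t^-<1<t^+$ such that
\begin{equation}\label{lev}
c\sqrt{L/k}\le|t^\pm-1|\le C\sqrt{L/k}.
\end{equation}
For such levels, (\ref{scal}), (\ref{Iexp}) and the continuity of $\HH$ give
\begin{equation}\label{stab}
kI(t)\asymp L,\qquad\log\Lambda(t)=-kI(t)+O(\log L),\qquad\Lambda\big(t+o((kL)^{-1/2})\big)\sim\Lambda(t).
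\end{equation}
Call a quantity \emph{negligible} if it is $O(e^{-cL})$ for every $c$. Let $P'$ refer to the model in which the sample size is Poisson with mean $n$. The number $n$ is kept in all formulas.

Consider an event that depends only on the sample points in a set of probability $q$, where $1/n\le q\le L^Ce^{-L}$. Then, uniformly over such events,
\begin{equation}\label{depo}
P(\cdot)=(1+o(1))P'(\cdot)+\text{a negligible term}.
\end{equation}
Indeed, when the set contains $i$ points, the likelihood ratio of the two models on it is $P(\mathrm{Poi}(n-nq)=n-i)/P(\mathrm{Poi}(n)=n)$. By Stirling's formula this ratio is bounded, and it is $1+o(1)$ for $|i-nq|\le q^{1/4}\sqrt n$. The other values of $i$ have $P'$-probability at most $2\exp(-cq^{-1/4})$, which is negligible.

\head{Lemma A.4.} \textsl{Let $p_0\in M_0$, identify $T_{p_0}M$ isometrically with $\real^d$, and put $\Phi(x)=\exp_{p_0}(h(p_0)x)$. Let $E\subset\B(0,L^2)$ be a compact convex set containing a unit ball. Then, uniformly in $p_0$, $E$ and levels satisfying (\ref{lev}), the event
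$$\{H_n(p)\le2h(p)\text{ and }R_n(p)\notin[t^-,t^+]\text{ for some }p\in\Phi(E)\}$$
has probability $(1+o(1))|E|(\Lambda(t^-)+\Lambda(t^+))$ under both $P$ and $P'$.}

\step{Proof.} By (\ref{depo}) it is enough to consider $P'$. To obtain uniformity we argue along arbitrary sequences.

\step{Step 1: both tails in the flat model.} We claim that $R$ leaves $[t^-,t^+]$ on $E$ with the stated probability. By Proposition A.3, it suffices to show that the probability that $R$ crosses both levels is $o(\,|E|(\Lambda(t^-)+\Lambda(t^+)))$. Along a subsequence, $I(t^+)/I(t^-)$ converges. If the limit is not $1$, then by (\ref{stab}) one of $\Lambda(t^\pm)$ is of smaller order than the other, and the claim follows.

Suppose that the limit is $1$. Let $\bar\eta$ be $\eta$ minus its mean measure, and let $x'$ be a point of $L^{-1}\mathbb Z^d$ nearest to $x$. We use Lemma A.1 with $\log N_0=O(\log L)$ and $z=c'L$, where $c'$ is a large constant. Applied to balls, it gives $H(x)=1+O(\sqrt{L/k})$ on $E$. Applied to the differences $\kappa_{x,r}-\kappa_{x',1}$ for such radii, with $V=Ck(L^{-1}+\sqrt{L/k})$, it gives
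$$k(R(x)-1)=\bar\eta(\kappa_{x',1})+o(\sqrt{kL})\quad\text{uniformly on }E.$$
Both statements hold outside an event of probability $O(e^{-c'L})$.

If both levels are crossed, then $\bar\eta(\kappa_{x',1}-\kappa_{y',1})\ge(1-o(1))k(t^+-t^-)$ for one of $L^{O(1)}$ pairs $(x',y')$. The variance of this variable is at most $ks_0^2$, where $s_0^2=\sup_x\|\kappa_{x,1}-\kappa\|_2^2/\omega$. We have $s_0^2<4\sigma^2$, because the supremum is attained and $\kappa_{x,1}\ne-\kappa$. By Bernstein's inequality, the total probability over all pairs is at most
$$\exp\big(-(4\sigma^2/s_0^2-o(1))\,kI(t^+)\big)=o(\Lambda(t^+)).$$
This proves the claim.

\step{Step 2: coupling.} In view of Step 1 and (\ref{stab}), it remains to couple the two models so that, outside an event of negligible probability,
\begin{equation}\label{coup}
H_n(\Phi(x))\le2h(\Phi(x))\quad\text{and}\quad|R_n(\Phi(x))-R(x)|=o((kL)^{-1/2})\quad\text{uniformly on }E.
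\end{equation}
Pull the Poissonized sample back by $\Phi$ to the cube $\mathcal C=[-2L^2,2L^2]^d$. We obtain a Poisson process with intensity $(k/\omega)f_0$, where $f_0=1+O((L^2h)^\gamma)$.

The transformation by successive conditional distribution functions (Rosenblatt, 1952), followed by a dilation, is a map $S$ that sends $f_0\,dy$ to Lebesgue measure on a cube. It satisfies $|S(y)-y|=O(L^2(L^2h)^\gamma)$. We take for $\eta$ the image of the process under $S$, completed independently outside that cube.

Put $\eps_n=h^{\gamma/2}$ and $\tilde d(x,y)=d_g(\Phi(x),\Phi(y))/h(p_0)=|x-y|(1+O(L^4h^2))$. For $x\in E$ and $y\in\mathcal C$, the four quantities
$$\tilde d(x,y)-|x-S(y)|,\qquad w(\Phi(x),\Phi(y))-1,\qquad\frac{\bar f_n(\Phi(x))}{f(p_0)}-1,\qquad\frac{r_n(\Phi(x))}{h(p_0)}-1$$
are $O(\eps_n)$. Lemma A.1 with $z=\sqrt{kL}$ shows that $2/3\le H(x)\le3/2$ on $E$, outside an event of negligible probability. The first $k$ ordered distances in the two models then differ by $O(\eps_n)$. This gives the first part of (\ref{coup}). Since $K$ is Lipschitz on $[0,1]$, it also gives $R_n(\Phi(x))-R(x)=O(\eps_n)$. This proves (\ref{coup}) when $k\le L^{10}$.

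Now let $k>L^{10}$. Let $\bar\eta_0$ be the centered process on $\mathcal C$, and put
$$F^{x,r}(y)=\omega r^{-d}\,w(\Phi(x),\Phi(y))\,K(\tilde d(x,y)/r).$$
We use Lemma A.1 with $z=L^2$, so that the exceptional events have negligible probability. With $V=Ck$ it shows that $H(x)-1$, $R(x)-1$ and $(H_n-r_n)(\Phi(x))/h(p_0)$ are $O(L/\sqrt k)$ on $E$. In particular, all the normalized radii lie within $CL^{-4}$ of $1$. For $r,r'$ in that range, the lemma with $V=CkL^{-4}$ gives
$$\bar\eta_0(F^{x,r}-\kappa_{x,r'}\circ S)=O(\sqrt k/L+L^2)=O(\sqrt k/L).$$
Applied to differences of balls, it shows in the same way that each sphere involved carries $O(\sqrt k/L)$ points.

The mean of the sum of $\kappa_{x,r'}\circ S$ is $k$. In normal coordinates at $\Phi(x)$, the mean of the sum of $F^{x,r}$ is $k+(k/\omega)\int\kappa_{0,r}\,e_x$, where the function $e_x=O(\eps_n)$ does not depend on $r$. At $r=r_n(\Phi(x))/h(p_0)$ this mean equals $k\bar f_n(\Phi(x))/f(p_0)$. Replacing $r_n$ by $H_n$ changes it by $O(\eps_nL\sqrt k)$. Altogether,
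$$\frac{(\wf_n-\bar f_n)(\Phi(x))}{f(p_0)}=R(x)-1+O\Big(\frac1{L\sqrt k}\Big).$$
Replacing $f(p_0)$ by $\bar f_n(\Phi(x))$ costs $O(\eps_nL/\sqrt k)$. This proves (\ref{coup}).\fin

\head{Proposition A.5.} \textsl{Let $t_n^-<1<t_n^+$ be measurable functions on $M_0$ that satisfy (\ref{lev}). Suppose that $t_n^\pm(p)-t_n^\pm(q)=o((kL)^{-1/2})$ uniformly for $d_g(p,q)\le\sqrt h$. Put $\Lambda_n(p)=\Lambda(t_n^-(p))+\Lambda(t_n^+(p))$. If
$$\frac{n\omega}k\int_{M_0}\Lambda_nf\,d\nu=\int_{M_0}\frac{\Lambda_n(p)}{h(p)^d}\,d\nu(p)\to\Theta\in(0,\infty),$$
then $P(t_n^-\le R_n\le t_n^+\text{ on }M_0)\to e^{-\Theta}$.}

\step{Proof.} By (\ref{radius}), we may add the condition $H_n(p)\le2h(p)$ to every crossing event. By (\ref{stab}), $\Lambda_n(p)\sim\Lambda_n(q)$ uniformly for $d_g(p,q)\le\sqrt h$. By monotonicity in the levels, Lemma A.4 applies to these variable levels on the sets used below.

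Fix a finite smooth triangulation of $M_0$. Each $d$-simplex is the image of a Euclidean simplex under a diffeomorphism $F$. For each lattice cube $\mathcal Q$ of side $Lh$ contained in that Euclidean simplex, with center $z$, define the cell
$$E_{\mathcal Q}=\exp_{F(z)}\big(dF_z((1-L^{-1/2})(\mathcal Q-z))\big).$$
It has the form required in Lemma A.4. Since $\exp_{F(z)}(dF_zy)$ is within $O(|y|^2)$ of $F(z+y)$, the $c\sqrt Lh$-neighborhood of $E_{\mathcal Q}$ lies in $F(\mathrm{int}\,\mathcal Q)$. So the crossing events of the cells depend on disjoint sets, each of probability of order $L^de^{-L}$.

The rest of $M_0$ lies within $O(\sqrt Lh)$ of the boundaries of the sets $F(\mathcal Q)$, or within $O(Lh)$ of the boundaries of the simplices. Cover it by balls $\B(p_i,h(p_i))$, whose centers belong to it and are $ch$-separated. By comparing volumes, any ball of radius $\sqrt h$ contains $o(h^{-d/2})$ of the $p_i$. By $H1$, $\nu(M_0\cap\B(p_i,\sqrt h))\ge ch^{d/2}$. Hence
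$$\sum_i\Lambda_n(p_i)\le Ch^{-d/2}\sum_i\int_{M_0\cap\B(p_i,\sqrt h)}\Lambda_n\,d\nu=o(h^{-d})\int_{M_0}\Lambda_n\,d\nu\to0.$$
So this part of $M_0$ contributes $o(1)$ to the integral. By Lemma A.4, it contains a crossing with probability $o(1)$.

Again by Lemma A.4, the $P'$-probabilities of the crossing events of the cells tend to zero uniformly, and their sum tends to $\Theta$. These events are independent under $P'$, and there are $O(e^L)$ of them. For fixed $i$, apply (\ref{depo}) to each intersection of $i$ distinct events. It follows that the $i$-th factorial moment, under $P$, of the number of crossed cells tends to $\Theta^i$. This number is therefore asymptotically Poisson with mean $\Theta$.\fin

\step{End of the proof of Theorem 3.1.2 ii).} Fix $x^\pm\in\real$. Let $t_n^-<1<t_n^+$ be the constants near $1$ with $kI(t_n^\pm)=c_n(m_0)+x^\pm$. Since $c_n(m_0)=L+O(\log L)$, they satisfy (\ref{lev}). By (\ref{scal}) and the continuity of $\HH$,
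\begin{equation}\label{norm}
\frac{n\omega}k\,m_0\,\Lambda(t_n^\pm)\to e^{-x^\pm}.
\end{equation}
Proposition A.5 gives $P(R_n^+\le t_n^+,\ R_n^-\ge t_n^-)\to\exp(-e^{-x^+}-e^{-x^-})$. Since $x^\pm$ are arbitrary, $R_n^\pm\to1$ in probability and $P(R_n^-<1<R_n^+)\to1$. Near $1$, $I$ is strictly monotone on each side of $1$, and the result follows.\fin

\subsection*{Proof of Corollary 3.1.3}

Part i) follows from (\ref{scal}) and the continuity of $\HH$. Indeed, $A(L)/\sqrt{B(L)}$ is a constant multiple of $L^{3/2}/k$ if $K(1)=0$. If $K(1)\ne0$, then $A(L)\sim4\omega'\kappa_1^2L/(\omega\sigma^2)$ and $\sqrt{B(L)}=o(A(L))$.

For ii), the cubic coefficient in (\ref{Iexp}) is negative when $K\ge0$. By the theorem, $R_n^+-1=\sigma\sqrt{2L/k}\,(1+o_P(1))$. Hence, for some $c>0$,
$$\frac{k(R_n^+-1)^2}{2\sigma^2}-kI(R_n^+)=(c+o_P(1))\sqrt{L^3/k}.$$
So the convergence holds if and only if $k/L^3\to\infty$. This is equivalent to $k/(\log n)^3\to\infty$, since $L\asymp\log n$ when $k\le\sqrt n$.\fin

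\subsection*{Proof of Theorem 3.2.2}

By the symmetry of $\theta$,
\begin{equation}\label{bias}
\bar f_n(p)=\int_\V K(|y|)\,f(\exp_p(r_n(p)y))\,dy.
\end{equation}
A Taylor expansion gives $\bar f_n/f=1+h^2b+O(h^{2+\gamma})$ on $M_0$. By $H6$, $h^2=O(\sqrt{L/k})$.

Consider the upper tail. Put $z_n(p)=\sqrt{2kL}\,h^2(b^+-b(p))/\sigma$. If $p^*$ maximizes $b$, then $z_n(p)\le CL\,d_g(p,p^*)^\gamma$. Hence $cL^{-d/\gamma}\le m_n^+\le1$. Let $t>1$ solve $kI(t)=c_n(m_n^+)+x^+=L+O(\log L)$.

The inequality $\wf_n(p)/f(p)\le t+h^2b^+$ is equivalent to $R_n(p)\le t_n^+(p)$, where
$$t_n^+(p)=(t+h^2b^+)\frac{f(p)}{\bar f_n(p)}=t+h^2(b^+-b(p))+o((kL)^{-1/2}).$$
Since $b$ is H\"older, $t_n^+$ satisfies the conditions on the levels in Proposition A.5.

By (\ref{Iexp}), $I'(s)=\sigma^{-2}(s-1)(1+O(s-1))$ and $t-1=\sigma\sqrt{2L/k}\,(1+O(L^{-1}\log L+\sqrt{L/k}))$. The mean value theorem then gives
$$kI(t_n^+(p))-kI(t)=z_n(p)\left(1+O\Big(\frac{z_n(p)+\log L}L+\sqrt{L/k}\Big)\right)+o(1).$$
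By the convexity of $I$ near $1$, the left side is also at least $z_n(p)/2-o(1)$. Note that $z_n(p)\sqrt{L/k}=O(Lh^2)\to0$.

Fix $C_2>2d/\gamma$. On $\{z_n\le C_2\log L\}$ we get $\Lambda(t_n^+(p))\sim\Lambda(t)e^{-z_n(p)}$ uniformly. On the complement, both sides are $O(L^{-C_2/2}\Lambda(t))=o(m_n^+\Lambda(t))$. As in (\ref{norm}),
$$\frac{n\omega}k\int_{M_0}\Lambda(t_n^+(p))f(p)\,d\nu(p)\sim\frac{n\omega}k\,m_n^+\Lambda(t)\to e^{-x^+}.$$
The same computation with $t<1$ and $b^-$ gives the limit $e^{-x^-}$ for the lower tail. We conclude by Proposition A.5, as before.\fin

\subsection*{Proof of Corollary 3.2.3}

We have $\bar f_n/f=1+O(h^\gamma)$ by Theorem 3.1.2 i). If $f$ is $C^2$, then $\bar f_n/f=1+O(h^2)$ by (\ref{bias}). Under either hypothesis, $\bar f_n/f=1+o((kL)^{-1/2})$ uniformly on $M_0$. Replacing $\bar f_n$ by $f$ therefore changes $kI(R_n^\pm)$ by $o_P(1)$. Since $c_n(\widehat m)-c_n(m_0)\to0$ almost surely, the claim follows from Theorem 3.1.2 ii).\fin

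\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{1pt}}
\item Albin, J. M. P. and Choi, H. (2010). A new proof of an old result by Pickands. \emph{Electron. Commun. Probab.} 15.
\item Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.
\item Bengono Mintogo, L., Nkou, E. D. and Nkiet, G. M. (2025). Rates of strong uniform consistency for the $k$-nearest neighbors kernel estimators of density and regression function. \emph{C. R. Math.} 363.
\item Besse, A. (1978). \emph{Manifolds all of whose Geodesics are Closed}. Springer.
\item Bickel, P. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1.
\item Chan, H. P. (2009). Maxima of moving sums in a Poisson random field. \emph{Adv. Appl. Probab.} 41.
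\item Cheng, X. and Wu, H.-T. (2022). Convergence of graph Laplacian with kNN self-tuned kernels. \emph{Inf. Inference} 11.
\item Cs\"org\H o, M. and R\'ev\'esz, P. (1982). An invariance principle for N.N. empirical density functions. \emph{Colloq. Math. Soc. J\'anos Bolyai} 32.
\item D\c{e}bicki, K. (2002). Ruin probability for Gaussian integrated processes. \emph{Stochastic Process. Appl.} 98.
\item Dieker, A. B. and Yakir, B. (2014). On asymptotic constants in the theory of extremes for Gaussian processes. \emph{Bernoulli} 20.
\item Henry, G., Mu\~noz, A. and Rodriguez, D. (2011). k-Nearest neighbor density estimation on Riemannian manifolds. arXiv:1106.4763.
\item Janson, S. (1986). Random coverings in several dimensions. \emph{Acta Math.} 156.
\item Jiang, H. (2017). Density level set estimation on manifolds with DBSCAN. arXiv:1703.03503.
\item Loftsgaarden, D. and Quesenberry, C. (1965). A nonparametric estimate of a multivariate density function. \emph{Ann. Math. Statist.} 36.
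\item Mack, Y. P. (1983). Rate of strong uniform convergence of $k$-NN density estimates. \emph{J. Statist. Plann. Inference} 8.
\item Mack, Y. P. and Rosenblatt, M. (1979). Multivariate $k$-nearest neighbor density estimates. \emph{J. Multivariate Anal.} 9.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Math. 1896, Springer.
\item Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. \emph{Statist. Probab. Lett.} 73.
\item Penrose, M. D. and Yang, X. (2025). Random coverage of a manifold with boundary. arXiv:2509.19278.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145.
\item Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23.
\item Rosenblatt, M. (1976). On the maximal deviation of $k$-dimensional density estimates. \emph{Ann. Probab.} 4.
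\item Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6.
\item Viallon, V. (2007). Functional limit laws for the increments of the quantile process; with applications. \emph{Electron. J. Stat.} 1.
\item Wagner, T. (1975). Nonparametric estimates of probability densities. \emph{IEEE Trans. Inform. Theory} 21.
\item Zhao, P. and Lai, L. (2022). Analysis of KNN density estimation. \emph{IEEE Trans. Inform. Theory} 68.
\end{list}

\end{document}
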